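\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}

\title[Consistency for the number of clusters]{A criterion for consistency of the number of clusters in Bayesian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
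On data from a finite mixture, the posterior on the number of clusters is consistent under a mixture of finite mixtures (MFM), but not under a Dirichlet process mixture (DPM). We identify the property of the prior that decides this. An exchangeable partition prior with suitably regular weights is consistent at a $k$-component mixture if and only if, under the prior, finding $k$ clusters of comparable size among $n$ items makes it asymptotically certain that no further cluster appears among the first $n^2$. We prove this for correctly specified, suitably identifiable analytic families on a compact parameter set, including multivariate normals with unknown covariance, and for normal location mixtures with a normal base measure. In this setting there are three consequences. For $k\geq2$, MFMs are the only consistent Gibbs-type priors. Outside the Gibbs class, there is a prior that is mutually absolutely continuous with a Dirichlet process and is consistent for every $k$, with posterior error $O_P(1/\log\log n)$. Finally, this rate is essentially the best possible for an infinite mixture: a regular prior with error $O_P((\log\log n)^{-1-\eta})$, $\eta>0$, must give positive probability to having exactly $k$ components.
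\end{abstract}

\maketitle

\section{Introduction}
\label{section:intro}

Mixture models are often fitted in order to count something, such as the subpopulations in a genetic sample, the neurons near an electrode, or the subtypes of a disease. In the Bayesian approach, one chooses a prior on the partition of the data into clusters and reports the posterior on the number of clusters. The Dirichlet process, the Pitman--Yor process, and the mixture of finite mixtures (MFM) are three choices among many.

A basic requirement is that this posterior concentrate at the right answer when the data really do come from a finite mixture. MFMs meet the requirement (Nobile, 1994), and Dirichlet process mixtures (DPMs) with fixed concentration do not (Miller and Harrison, 2014). Results of both kinds have been obtained one family of priors at a time, and we know of no published condition that separates the consistent priors from the rest.

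In this paper we give such a condition. Let $T_n$ be the number of clusters among the first $n$ items. Let $A_n$ be the event that $T_n=k$ and each of these clusters has at least $n/(2k)$ members. Under regularity assumptions on the component family and the mixture weights (Section \ref{section:model}), we show that the posterior is consistent at a $k$-component mixture if and only if, \emph{under the prior},
\begin{equation}\label{equation:criterion}
\Pr(T_{n^2}=k\mid A_n)\longrightarrow1\qquad\text{as }n\to\infty.
\end{equation}
The criterion does not involve the component family, the base measure, the dimension, or the true parameter values.

This answers a question suggested by Miller and Harrison (2018). They singled out two ways in which MFMs and DPMs differ: the growth of the number of clusters, and the distribution of the cluster sizes given their number. They suggested that the second might matter more. For consistency, this is so in a precise sense. A regular prior can have $T_n\sim\log n$ almost surely, just like a Dirichlet process, and still be consistent. On the other hand, for $k\geq2$, a regular prior that shares the Dirichlet process's conditional distribution of cluster sizes is inconsistent, whatever its distribution of $T_n$.

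The rest of this section reviews earlier work. Section \ref{section:model} sets out the model and assumptions, and Section \ref{section:criterion} states the criterion. In Section \ref{section:gibbs}, we use it to classify the Gibbs-type priors. In Section \ref{section:rates}, we construct a consistent infinite mixture and show that such priors necessarily learn very slowly. Section \ref{section:discussion} discusses limitations.

\subsection{Background: Known consistency and inconsistency results}

\subsubsection*{Priors on the number of components}
Doob's theorem shows that MFMs are consistent at almost every parameter value (Nobile, 1994; Miller, 2023). Guha, Ho and Nguyen (2021) obtained consistency at every parameter value for smooth identifiable families on compact sets. These results assume correctly specified components, without which the posterior typically diverges (Cai, Campbell and Broderick, 2021).

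\subsubsection*{Infinite mixtures}
Miller and Harrison (2014) proved inconsistency for Dirichlet and Pitman--Yor process mixtures with fixed parameters. Alamichel et al.\ (2024) extended their argument to further Gibbs-type priors and to finite-dimensional approximations. Ascolani (2026) showed that the posterior number of clusters in a DPM grows logarithmically. In the other direction, Ascolani et al.\ (2023) showed that a prior on the concentration parameter can restore consistency in special cases, involving separated components of bounded support or degenerate data. Those cases lie outside our assumptions. One can also let the prior depend on the sample size (Ohn and Lin, 2023; Zeng, Miller and Duan, 2023). Here, the prior is always fixed.

\subsubsection*{Methods}
Our upper bounds compare prior masses near the truth, in the manner of Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000), and count dimensions as Rousseau and Mengersen (2011) do for overfitted mixtures. Our lower bound builds on the idea of Miller and Harrison (2014), who split one observation off into a new cluster. We split off a power of $n$ observations, using a second-moment argument that is standard in sparse signal detection (Ingster, 1997).

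\section{Model}
\label{section:model}

Take any exchangeable random partition of $\{1,2,\dotsc\}$, and let $\C_n$ be its restriction to $[n]=\{1,\dotsc,n\}$. The model is
\begin{align*}
&\phi_c\iid H\text{ for }c\in\C_n,\text{ given }\C_n\\
&X_i\sim f_{\phi_c}\text{ independently for }i\in c,\ c\in\C_n,\text{ given }\phi,\C_n.
\end{align*}
Here $H$ is a base measure on $\Theta\subset\R^\ell$, and the $f_\theta$ are densities with respect to a sigma-finite measure $\zeta$ on $\X\subset\R^d$. We write $\Pr$ for probability under this model, $T_n=|\C_n|$, and $m=\int f_\theta\,H(d\theta)$. The probability that $\C_n$ equals a given partition with block sizes $s_1,\dotsc,s_t$ is denoted by $p(s_1,\dotsc,s_t)$.

By Kingman's (1978) theorem, there are random weights $\pi_1\geq\pi_2\geq\cdots\geq0$, with $\pi_0=1-\sum_{i\geq1}\pi_i\geq0$, such that the items independently join atom $i$ with probability $\pi_i$, or form a singleton with probability $\pi_0$. Give the atoms parameters $\theta_i\iid H$, independently of $\pi$. Then the observations are conditionally i.i.d.\ from $f_G=\int f_\theta\,G(d\theta)$, where
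$$G=\pi_0H+\sum_{i\geq1}\pi_i\delta_{\theta_i}.$$

We assume that the data are in fact i.i.d.\ from
$$f_0=\sum_{j=1}^kw_jf_{\theta_j^0},$$
with all $w_j>0$ and distinct $\theta_j^0$. We write $P_0$ for their law and $G_0=\sum_jw_j\delta_{\theta_j^0}$. The \emph{posterior error} is
$$\err_n=\Pr(T_n\neq k\mid X_{1:n}),$$
and the prior is \emph{consistent} at $f_0$ if $\err_n\to0$ in $P_0$-probability. The notation $O_P$ also refers to $P_0$.

\subsection{The component family}

\begin{condition}\label{condition:family}
One of the following holds.
\begin{itemize}
\item[(A)] $\Theta$ is a compact box with the $\theta_j^0$ in its interior, $H$ has a continuous positive density on $\Theta$, and:
\begin{itemize}
\item[(A1)] $\theta\mapsto f_\theta$ extends to a holomorphic $L^1(\zeta)$-valued map on a complex neighborhood of $\Theta$.
\item[(A2)] $\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2\leq C|\theta-\theta'|$, and $\sup_{\theta,\theta'}\int f_\theta^{1+a}f_{\theta'}^{-a}\,d\zeta<\infty$ for some $a\in(0,1]$.
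\item[(A3)] The $f_\theta$, $\theta\in\Theta$, are linearly independent. So are the $k(\ell+1)$ functions consisting of the $f_{\theta_j^0}$ and their first partial derivatives in $\theta$. Further, $f_0$ is not of the form $\rho m+(1-\rho)f$ with $\rho\in(0,1]$ and $f$ a finite mixture.
\end{itemize}
\item[(B)] $f_\theta=\mathcal N(\theta,\Sigma)$ with $\Sigma$ known, $\Theta=\R^\ell$, and $H$ is a nondegenerate normal distribution.
\end{itemize}
\end{condition}

\begin{proposition}\label{proposition:examples}
Given the assumptions on $\Theta$ and $H$ in (A), conditions (A1)--(A3) hold for Poisson components with positive means, and for multivariate normal components parametrized by the mean and a Cholesky factor with positive diagonal.
\end{proposition}

The proofs of this and all later results are in Appendix \ref{section:proofs}. Note that we do not require second-order identifiability, which fails for normals with unknown covariance.

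\subsection{Regular priors}

Define
$$R=1-(\pi_1+\cdots+\pi_k),\qquad F(\eps)=\Pr\big(R\leq\eps,\ \pi_k>1/(2k)\big).$$
Thus $F(\eps)$ is the prior probability that $k$ atoms of comparable weight carry all but $\eps$ of the mass.

We need to exclude priors that single out particular values of the large weights. Consider an ordered $k$-tuple of distinct atoms with positive weights. Let $1-r$ be their total weight, and let $u$ be their weights divided by $1-r$. Then $u$ lies in the probability simplex $\Delta\subset\R^k$. Let $q$ list the weights of the other atoms in decreasing order. Define a measure $M$ by letting $M(B)$ be the expected number of tuples with $(u,r,q)\in B$. We write $du$ for Lebesgue measure on $\Delta$, which is a point mass if $k=1$.

\begin{definition}\label{definition:regular}
The prior is \emph{regular at $k$} if
\begin{itemize}
\item[(i)] $F(\eps)>0$ for every $\eps>0$, and
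\item[(ii)] for every $\delta\in(0,1/k)$, there are a finite measure $M_\delta(dr,dq)$ and a constant $A$ such that
$$A^{-1}\,du\otimes M_\delta\ \leq\ M\ \leq\ A\,du\otimes M_\delta\quad\text{on }\{\min_ju_j\geq\delta,\ r\leq1-\delta\}.$$
\end{itemize}
\end{definition}

Part (i) says that the prior can come close to $k$ components. Part (ii) says that, given everything else, the proportions among $k$ large weights have a density that is bounded above and below away from the boundary. It is automatic when $k=1$, and it can be checked from the partition distribution.

\begin{proposition}\label{proposition:regular}
Suppose that for every $\delta>0$ there is a constant $A$ such that, for all large $n$,
$$\frac{p(s,b)}{s_1!\cdots s_k!}\leq A\,\frac{p(s',b)}{s_1'!\cdots s_k'!}$$
whenever $s,s'$ are $k$-vectors with equal sums and all entries at least $\delta n$, and $b$ lists the sizes of the remaining blocks of a partition of $[n]$. Then Definition \ref{definition:regular}(ii) holds.
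\end{proposition}

This covers all Gibbs-type priors, including MFMs, Dirichlet processes and Pitman--Yor processes, with or without hyperpriors; see Section \ref{section:gibbs} for the precise statement.

\section{A criterion for consistency}
\label{section:criterion}

\begin{theorem}\label{theorem:main}
Assume Condition \ref{condition:family}, and let the prior be regular at $k$. The following are equivalent.
\begin{itemize}
\item[(a)] The prior is consistent at $f_0$.
\item[(b)] $\Pr(T_{n^2}=k\mid A_n)\to1$ as $n\to\infty$.
\item[(c)] $F(\eps^2)/F(\eps)\to1$ as $\eps\to0$.
\end{itemize}
\end{theorem}

In particular, a regular prior is consistent either at all of the $k$-component mixtures covered by Condition \ref{condition:family}, or at none of them.

The two familiar cases are easily recovered. For an MFM with $p_K(k)>0$, the probability in (b) is at least $\Pr(K=k\mid T_n=k)$, which tends to $1$ (Miller and Harrison, 2018). For a DPM with concentration $\alpha$, the Chinese restaurant process shows that it equals $\prod_{i=n}^{n^2-1}i/(i+\alpha)\sim n^{-\alpha}$.

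Informally, the reason for the criterion is as follows. A component of weight much larger than $1/n$ will contribute points to the sample. However, the data cannot rule out an extra component until its weight is about $n^{-1/2}$. Between these two scales the likelihood is uninformative, so the prior itself must regard such weights as improbable. The exact exponents do not matter, since (c) is unchanged if $\eps^2$ is replaced by any other power of $\eps$ greater than one. This is why one criterion serves for all of the families in Condition \ref{condition:family}.

The criterion forces the prior to keep substantial mass on balanced partitions.

\begin{corollary}\label{corollary:sizes}
Under the assumptions of Theorem \ref{theorem:main}, if the prior is consistent at $f_0$, then for every $\eta>0$ and all large $n$,
$$\Pr(A_n\mid T_n=k)\geq\Pr(A_n)\geq(\log n)^{-\eta}.$$
\end{corollary}

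\section{Gibbs-type priors}
\label{section:gibbs}

A prior is of \emph{Gibbs type} with index $\sigma\in(-\infty,1)$ if
$$p(s_1,\dotsc,s_t)=V_{n,t}\prod_{i=1}^t(1-\sigma)^{(s_i-1)},$$
where $x^{(s)}=x(x+1)\cdots(x+s-1)$. Every such prior satisfies the hypothesis of Proposition \ref{proposition:regular}, as does every mixture of them in which $\sigma$ is bounded below. This is verified in the proof of the next theorem.

Gnedin and Pitman (2006) showed that there are three kinds of Gibbs-type prior.
\begin{itemize}
\item If $\sigma<0$, the prior is an MFM: $K\sim p_K$, and the $K$ weights are symmetric Dirichlet with parameter $\gamma=-\sigma$. The value $K=\infty$ is allowed, and gives the partition into singletons.
\item If $\sigma=0$, it is a mixture of Dirichlet processes over the concentration parameter.
\item If $0<\sigma<1$, it is a mixture of $\sigma$-stable Poisson--Kingman partitions conditioned on their total mass.
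\end{itemize}
In the last two cases, the mixture may also include the two trivial partitions.

\begin{theorem}\label{theorem:gibbs}
Assume Condition \ref{condition:family}, and let $k\geq2$.
\begin{itemize}
\item[(a)] A Gibbs-type prior is consistent at $f_0$ if and only if it is an MFM with $p_K(k)>0$. In that case, $\err_n=O_P(n^{-c})$ for some $c>0$.
\item[(b)] No mixture of Gibbs-type priors with indices in $[0,1)$ is consistent at $f_0$.
\end{itemize}
\end{theorem}

Thus, within the Gibbs class, a prior on the number of components is necessary for consistency as well as sufficient. Part (b) applies to any hyperprior on the parameters of a Dirichlet process, or of a Pitman--Yor process with nonnegative discount. It holds because these priors all have $\Pr(A_n\mid T_n=k)=O(1/\log n)$, however the coefficients $V_{n,t}$ are chosen.

\section{Rates, and a consistent infinite mixture}
\label{section:rates}

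The proof of Theorem \ref{theorem:main} is quantitative in both directions.

\begin{theorem}\label{theorem:rates}
Assume Condition \ref{condition:family}, and let the prior be regular at $k$.
\begin{itemize}
\item[(a)] There exists $\beta\in(0,1/2]$ such that
$$\err_n=O_P\left(\frac{F(n^{-\beta})-F(n^{-2})+n^{-\beta}}{F(1/n)}\right).$$
\item[(b)] If $\err_n=O_P((\log\log n)^{-1-\eta})$ for some $\eta>0$, then $F(0)>0$. In particular, with positive prior probability there are exactly $k$ components.
\end{itemize}
\end{theorem}

Part (b) leaves a narrow opening for priors under which the number of components is always infinite, and such priors can indeed be consistent. Let $\mathrm{PD}(1)$ be the law of the ranked weights of a Dirichlet process with concentration $1$. Write $R_j=1-(\pi_1+\cdots+\pi_j)$, and let $\varphi$ be the derivative of
$$\Phi(r)=\frac1{\log\log(16/r)},\qquad0<r\leq1.$$

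\begin{theorem}\label{theorem:infinite}
The function
$$W(\pi)=\sum_{j=1}^\infty\pi_1\cdots\pi_j\,\varphi(R_j)$$
is positive and integrable under $\mathrm{PD}(1)$. The prior with density proportional to $W$ with respect to $\mathrm{PD}(1)$ is regular at every $k$. For every $k\geq1$ and every $f_0$ satisfying Condition \ref{condition:family}, it has $\err_n=O_P(1/\log\log n)$.
\end{theorem}

This prior has the same null sets as the Dirichlet process. In particular, it has infinitely many components and $T_n/\log n\to1$ almost surely (Korwar and Hollander, 1973). So consistency cannot be decided from the almost-sure properties of a prior. The example also shows that Theorem \ref{theorem:rates}(b) fails for $\eta=0$.

\section{Discussion}
\label{section:discussion}

In the setting of this paper, the practical conclusion is that a prior intended for counting clusters should give positive probability to each finite number of components. Without this, consistency is possible, but the error cannot decay appreciably faster than $1/\log\log n$. For comparison, the error of an MFM decays as a power of $n$.

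Three limitations should be kept in mind. First, the component family is assumed to be correct, and nothing here protects against misspecification. Second, case (A) of Condition \ref{condition:family} requires a compact parameter set. It therefore covers a normal--Wishart base measure only after truncation, and we do not claim the criterion for the untruncated version. Third, we do not treat priors that depend on $n$, or priors that violate Definition \ref{definition:regular}, such as those with deterministic relations among the weights.

\appendix
\section{Proofs}
\label{section:proofs}

Constants $c,C>0$ may depend on the family, $H$, $f_0$ and the prior, but not on $n$ or on the radius $t$ below. The symbol $\asymp$ denotes two-sided bounds with such constants. In Sections \ref{section:prelim}--\ref{section:lower}, we assume Condition \ref{condition:family} and regularity at $k$, and $n$ is taken to be large.

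\subsection{Prior mass near the truth}
\label{section:prelim}

Let $D=k\ell+k-1$, and let $\Lambda$ be the measure with distribution function $F$. Write
$$f_{u,\theta}=\sum_{j=1}^ku_jf_{\theta_j},\qquad d(\theta)=\min\big\{1,\min_j|\theta-\theta_j^0|\big\}.$$

In case (B), we may take $\Sigma=I$. Define
$$\psi(\theta)=\prod_{j=1}^k\big(1-e^{-|\theta-\theta_j^0|^2/(4k)}\big).$$
Then $\psi(\theta_j^0)=0$ and $\psi\geq c\,d^2$. Expanding the product gives a constant plus a linear combination of Gaussian functions of variance at least $2$. Hence $\psi(\theta)=\int hf_\theta\,d\zeta$ for a bounded function $h$.

Let $h_1,h_2,\dotsc:\X\to[0,1]$ be measurable functions that include the indicators of all lower orthants with rational corners. In case (B), let them also include an affine rescaling of $h$. Then
$$\|\nu\|^2=\sum_{i\geq1}4^{-i}\Big(\int h_i\,d\nu\Big)^2$$
defines an inner product norm on finite signed measures, which we also apply to densities. Any two probability measures are within distance $1$. In case (B),
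\begin{equation}\label{equation:certificate}
\int d(\theta)^2\,G(d\theta)\leq C\|f_G-f_0\|\quad\text{for every mixing distribution }G.
\end{equation}

Let $P_n$ be the empirical distribution of an i.i.d.\ sample from a density $f$. Then $\E\|P_n-f\|^2\leq1/n$. By the bounded differences inequality (McDiarmid, 1989), $\|P_n-f\|>(1+y)/\sqrt n$ has probability at most $e^{-2y^2}$. Therefore, for fixed $B$, the event $E_n=\{\|P_n-f_0\|\leq B/\sqrt n\}$ satisfies
\begin{equation}\label{equation:test}
P_0(E_n)\geq1-B^{-2},\qquad P_f(E_n)\leq C_B\,e^{-n\|f-f_0\|^2}.
\end{equation}

We first show that a good fit is unlikely to involve many sizable atoms.

\begin{lemma}\label{lemma:many}
There is an integer $J>k$ such that, for $0<t<1$,
$$\Pr\big(\|f_G-f_0\|\leq t,\ \pi_J\geq\sqrt t\,\big)\leq Ct^{D+1}.$$
\end{lemma}

\begin{proof}
In case (B), Equation \ref{equation:certificate} forces $d(\theta_i)\leq Ct^{1/4}$ for all $i\leq J$. This has probability at most $Ct^{J\ell/4}$, so any $J\geq4(D+1)$ works.

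In case (A), the functions $\theta\mapsto\int h_if_\theta\,d\zeta$ span an infinite-dimensional space, by (A3). Choose $Q=2D+2$ of them that, together with the constant function, are linearly independent, and call the resulting vector $\Psi(\theta)$. It is real-analytic on a connected neighborhood of $\Theta$. Let $H_1$ be a distribution with a smooth density, compactly supported in that neighborhood, such that $H\leq CH_1$.

For each unit vector $\xi$, the function $\xi\cdot\Psi$ is analytic and nonconstant. So at every point, one of its derivatives of positive order is nonzero. We use the multivariate van der Corput estimate (Stein, 1993, Chapter VIII, Proposition 5). It states that if some derivative of order $N\geq1$ of a real phase $g$ is bounded away from zero on the support of a smooth cutoff $\chi$, then $|\int e^{i\lambda g}\chi|\leq C\lambda^{-1/N}$, uniformly over phases bounded in $C^{N+1}$. By compactness of the unit sphere and a partition of unity, there is $\kappa>0$ such that
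$$\Big|\int e^{i\xi\cdot\Psi}\,dH_1\Big|\leq C(1+|\xi|)^{-\kappa}\qquad(\xi\in\R^Q).$$

Take $J>\max(k,Q/\kappa)$, and fix $\pi$ with $\pi_J\geq\sqrt t$. If $\theta_1,\dotsc,\theta_J\iid H_1$, then by Fourier inversion, $\sum_{i\leq J}\pi_i\Psi(\theta_i)$ has a density bounded by
$$C\int_{\R^Q}(1+\sqrt t\,|\xi|)^{-\kappa J}\,d\xi\leq Ct^{-Q/2}.$$
Given the other parameters, the event $\|f_G-f_0\|\leq t$ confines this sum to a ball of radius $Ct$. So it has probability at most $Ct^{Q/2}=Ct^{D+1}$. Replacing $H_1$ by $H$ costs only a constant factor.
\end{proof}

Fix this $J$, and set $\delta=\min_jw_j/(3J)$, so that $\delta\leq1/(6k)$. Let $U_1,\dotsc,U_k$ be disjoint small balls centered at $\theta_1^0,\dotsc,\theta_k^0$. An ordered $k$-tuple of atoms is an \emph{anchor} if its $j$th atom has weight at least $\delta$ and parameter in $U_j$, for each $j$. When discussing a tuple, we write $\theta=(\theta_1,\dotsc,\theta_k)$ for its parameters. Every anchor has $\min_ju_j\geq\delta$ and $r\leq1-\delta$, so Definition \ref{definition:regular}(ii) applies to it.

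\begin{lemma}\label{lemma:local}
If the balls $U_j$ and the constant $r_0\in(0,\delta/2)$ are small enough, then the following hold.
\begin{itemize}
\item[(a)] Fix $r$, $q$ and the parameters of the atoms outside a tuple. The set of $(u,\theta)$ for which the tuple is an anchor and $\|f_G-f_0\|\leq t$ has Lebesgue measure at most $Ct^D$. Consequently, the integral of $e^{-n\|f_G-f_0\|^2/2}$ over anchors $(u,\theta)$ is at most $Cn^{-D/2}$.
\item[(b)] If $R\leq r_0$ and $\|f_G-f_0\|\leq r_0$, then the $k$ largest atoms, in some order, form an anchor.
\item[(c)] A tuple with $\min_ju_j\geq\delta$ and $r\leq r_0$ consists of the $k$ largest atoms. On $[0,r_0]$, the $r$-marginal of $M_\delta$ is bounded above and below by constant multiples of $\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $v,v'\in[\delta,1]^k$ and $\theta_j,\theta_j'\in U_j$. Since $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$,
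$$\sum_j(v_jf_{\theta_j}-v_j'f_{\theta_j'})=\sum_j(v_j-v_j')f_{\theta_j^0}+\sum_jv_j'(\theta_j-\theta_j')\cdot\nabla f_{\theta_j^0}+e,$$
where $\|e\|/(|v-v'|+|\theta-\theta'|)$ is uniformly small when the balls are small. The functions on the right are linearly independent, by (A3) or, in case (B), as in Proposition \ref{proposition:examples}. So the left side has norm at least $c(|v-v'|+|\theta-\theta'|)$. Taking $v=(1-r)u$ shows that the set in question has diameter at most $Ct$. The bound on the integral follows by integrating over level sets.

(b) Along any sequence with $R\to0$ and $\|f_G-f_0\|\to0$, the part of $G$ carried by its $k$ largest atoms converges weakly to $G_0$. In case (A), this follows from compactness and (A3). In case (B), $f_G$ converges weakly to $f_0$, and we may divide characteristic functions by that of the normal kernel. Thus these $k$ atoms approach the $\theta_j^0$, and their weights approach the $w_j>\delta$.

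(c) The weights in the tuple are at least $\delta(1-r)>r$, which proves the first claim. For Borel $S\subset[0,r_0]$, it follows that
$$k!\,\Lambda(S)=M\big(r\in S,\ (1-r)\min_ju_j>1/(2k)\big).$$
For each $r\leq r_0$, the corresponding set of $u$ lies in $\{\min_ju_j\geq\delta\}$ and has measure at least $c$. Now apply Definition \ref{definition:regular}(ii).
\end{proof}

The next lemma shows that fitting the data with substantial mass outside the $k$ largest atoms costs a power of $t$.

\begin{lemma}\label{lemma:ball}
There are $\beta_0,\eta_0>0$ such that, for all small $t$,
$$\Pr\big(\|f_G-f_0\|\leq t,\ R>t^{\beta_0}\big)\leq Ct^{D+\eta_0}.$$
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:many}, we may assume $\pi_J<\sqrt t$. Put
$$\rho=1-\sum_{1\leq i<J}\pi_i,\qquad G'=\rho H+\sum_{1\leq i<J}\pi_i\delta_{\theta_i}.$$
Given $\pi$, the difference $f_G-f_{G'}=\sum_{i\geq J}\pi_i(f_{\theta_i}-m)$ is a sum of independent centered terms, and $\sum_{i\geq J}\pi_i^2\leq\sqrt t$. Its norm has mean at most $t^{1/4}$. By the bounded differences inequality, the norm exceeds $t^{1/5}$ with probability at most $\exp(-t^{-1/10})$. So we may also assume $\|f_{G'}-f_0\|\leq2t^{1/5}$.

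We claim that, for some $\beta_0>0$, this implies
\begin{equation}\label{equation:holder}
\rho+\sum_{1\leq i<J}\pi_i\,d(\theta_i)^2\leq Ct^{2\beta_0}.
\end{equation}
In case (B), this is immediate from Equation \ref{equation:certificate}. In case (A), we use the \L ojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). It states that if $g_1,g_2$ are analytic near a compact semianalytic set, and $g_2$ vanishes on that set wherever $g_1$ does, then $|g_2|\leq C|g_1|^c$ on the set. Apply it on the product of a simplex and $\Theta^{J-1}$, with
$$g_1=\|f_{G'}-f_0\|^2,\qquad g_2=\rho+\sum_{1\leq i<J}\pi_i\prod_{j=1}^k|\theta_i-\theta_j^0|^2.$$
By (A1), $g_1$ is a locally uniformly convergent series of holomorphic functions, so it is analytic. By (A3), it vanishes only if $\rho=0$ and $G'=G_0$, in which case $g_2=0$. This proves the claim.

As in Lemma \ref{lemma:local}(b), $G'$ is weakly close to $G_0$ when $t$ is small. Since $\rho$ is also small, the atoms with indices below $J$ put mass at least $w_j/3$ in each $U_j$. So there is an anchor among them.

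The mass outside this anchor is at least $R>t^{\beta_0}$, whereas $\rho\leq Ct^{2\beta_0}$. Hence the first atom outside the anchor has index below $J$ and weight at least $t^{\beta_0}/(2J)$. By Equation \ref{equation:holder}, its parameter $\theta'$ satisfies $d(\theta')\leq Ct^{\beta_0/2}$.

It therefore suffices to bound the expected number of anchors for which $\|f_G-f_0\|\leq t$ and the largest atom outside the anchor has $d(\theta')\leq Ct^{\beta_0/2}$. Use $M\leq A\,du\otimes M_\delta$ and the boundedness of the density of $H$. By Lemma \ref{lemma:local}(a), integrating over $(u,\theta)$ gives at most $Ct^D$. Integrating over $\theta'$ gives a further factor $Ct^{\beta_0\ell/2}$. Since $M_\delta$ is finite, the lemma holds with $\eta_0=\min(1,\beta_0\ell/2)$.
\end{proof}

We record three facts for later use. First, define
$$L(x)=\int_{[0,r_0]}(1-r)^x\,\Lambda(dr).$$
Since $L(n)\geq(1-\eps)^nF(\eps)$ for every $\eps\leq r_0$, Definition \ref{definition:regular}(i) gives
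\begin{equation}\label{equation:subexp}
L(n)\geq F(1/n)/4,\qquad e^{-cn}=o(L(n))\ \text{ for every }c>0.
\end{equation}
Second, as long as at most $k$ clusters have appeared, each new item starts a cluster with conditional probability at least $R$. Hence
\begin{equation}\label{equation:largeR}
\Pr(T_n\leq k,\ R>r_0)\leq\Pr(\Bin(n,r_0)\leq k)\leq Ce^{-cn}.
\end{equation}
Third, for $s\in(0,1)$, let
$$\Gamma_n(s)=\{(u,\theta):|u-w|\leq s/\sqrt n,\ |\theta-\theta^0|\leq s/\sqrt n\}.$$
This set has measure $\asymp s^Dn^{-D/2}$. The Hellinger bound in (A2) also holds in case (B), and Hellinger distance does not increase when the component label is discarded. So on $\Gamma_n(s)$, the Hellinger distance from $f_{u,\theta}$ to $f_0$ is at most $Cs/\sqrt n$. For the product measures, this gives
\begin{equation}\label{equation:tv}
\mathrm{TV}(f_{u,\theta}^{\otimes n},f_0^{\otimes n})\leq Cs\qquad\text{on }\Gamma_n(s).
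\end{equation}

\subsection{Upper bound on the posterior error}

\begin{proof}[Proof of Theorem \ref{theorem:rates}(a)]
Let $t_n=n^{-1/2}\log n$. We bound $\Pr(T_n\neq k,\ E_n)$ in three parts.
\begin{itemize}
\item The part with $\|f_G-f_0\|>t_n$ is $O(e^{-(\log n)^2})$, by Equation \ref{equation:test}.
\item The part with $\|f_G-f_0\|\leq t_n$ and $R>t_n^{\beta_0}$ is $O(t_n^{D+\eta_0})$, by Lemma \ref{lemma:ball}.
\item In the remaining part, the $k$ largest atoms form an anchor, by Lemma \ref{lemma:local}(b).
\end{itemize}
In the third part, $T_n\neq k$ requires that some item fall outside the anchor or that some atom of the anchor be unused. Given $\pi$ and the parameters, this has probability at most $\min(1,nR)+k(1-\delta)^n$. By Cauchy--Schwarz and Equation \ref{equation:test}, the conditional probability of $\{T_n\neq k\}\cap E_n$ is at most
$$C\big(\min(1,nR)^{1/2}+e^{-cn}\big)\,e^{-n\|f_G-f_0\|^2/2}.$$
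Integrate this using Lemma \ref{lemma:local}(a) and (c), noting that $(nR)^{1/2}\leq n^{-1/2}$ when $R\leq n^{-2}$. For a sufficiently small $\beta\in(0,1/2]$, the three parts together give
\begin{equation}\label{equation:numerator}
\Pr(T_n\neq k,\ E_n)\leq Cn^{-D/2}\big(F(n^{-\beta})-F(n^{-2})+n^{-\beta}\big).
\end{equation}

Next, let $\bar p$ be the marginal density of $X_{1:n}$ under the model, and let $p_0=f_0^{\otimes n}$. Consider the event that some tuple has $r\leq r_0$ and $(u,\theta)\in\Gamma_n(s)$, and that all $n$ items come from this tuple. By Lemma \ref{lemma:local}(c) and the disjointness of the $U_j$, there is at most one such tuple. Regularity therefore gives
$$\bar p\geq c\,s^Dn^{-D/2}L(n)\,\bar q,$$
where $\bar q$ is the average of $f_{u,\theta}^{\otimes n}$ over $\Gamma_n(s)$. By Equation \ref{equation:tv}, $P_0(\bar q<p_0/2)\leq Cs$. So, outside an event of $P_0$-probability at most $Cs$,
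\begin{equation}\label{equation:denominator}
\bar p/p_0\geq c\,s^Dn^{-D/2}F(1/n).
\end{equation}

Finally, the $P_0$-expectation of $\err_n\,(\bar p/p_0)\,I(E_n)$ is at most $\Pr(T_n\neq k,\ E_n)$. The result follows from Markov's inequality and Equations \ref{equation:numerator} and \ref{equation:denominator}, on taking $s$ small and $B$ large.
\end{proof}

\subsection{Lower bound and the criterion}
\label{section:lower}

There is $a\in(0,1]$ such that
\begin{equation}\label{equation:renyi}
\iint f_\phi^{1+a}g^{-a}\,d\zeta\,H(d\phi)\leq C
\end{equation}
for all $g=f_{u,\theta}$ with $u_1\geq\delta$ and $\theta_1\in U_1$. Indeed, $g\geq\delta f_{\theta_1}$, so in case (A) this follows from (A2). In case (B), the inner integral is at most $C\exp(a(1+a)|\phi-\theta_1|^2/2)$, which is $H$-integrable for small $a$. Put $b=a/4$.

\begin{lemma}\label{lemma:insert}
Let $g$ satisfy Equation \ref{equation:renyi}, let $N\leq n^b$, and let $\phi_1,\dotsc,\phi_N$ be possibly dependent random variables, each with law $H$. Choose an ordered list of $N$ distinct positions in $[n]$ uniformly at random. Independently, draw the observation at the $i$th of these positions from $f_{\phi_i}$, and all other observations from $g$. Then the total variation distance between the resulting law and $g^{\otimes n}$ tends to $0$, uniformly in $g$, $N$ and the joint law of the $\phi_i$.
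\end{lemma}

\begin{proof}
Let $\tau=n^{1/3}$, and let $\epsilon_i$ be the probability of $\{f_{\phi_i}>\tau g\}$ under $f_{\phi_i}$. Then $\E\sum_i\epsilon_i\leq CN\tau^{-a}\leq Cn^{-a/12}$. So, with probability tending to one, $\sum_i\epsilon_i\leq n^{-a/24}$. Condition on such values of the $\phi_i$. Replace each $f_{\phi_i}$ by its normalized restriction $g_i$ to $\{f_{\phi_i}\leq\tau g\}$. This changes the law by $o(1)$ in total variation, and $g_i\leq2\tau g$.

The likelihood ratio $Z$ with respect to $g^{\otimes n}$ is now the average of $\prod_i(g_i/g)(X_{\iota(i)})$ over injections $\iota:[N]\to[n]$. To compute its second moment, take two independent injections. Each position used by both contributes a factor $\int g_ig_{i'}/g\,d\zeta\leq2\tau$, and every other position contributes $1$. The number $V$ of shared positions is hypergeometric. Its moment generating function is at most that of $\Bin(N,N/n)$ (Hoeffding, 1963, Theorem 4). Hence
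$$\E Z^2\leq\E(2\tau)^V\leq\exp(2\tau N^2/n)\longrightarrow1,$$
since $N^2\leq\sqrt n$. As $\E Z=1$, it follows that $\E|Z-1|\to0$.
\end{proof}

\begin{lemma}\label{lemma:step}
Suppose that $e_n\to0$ and $P_0(\err_n\leq e_n)\geq3/4$ for all large $n$. Write $x_n=(\log n)^2/n$ and $n'=\lceil n^{1+b/2}\rceil$. Then, for all large $n$,
$$F(x_n)\leq(1+Ce_{n'})\,F(x_{n'}).$$
\end{lemma}

\begin{proof}
Take $B=5$, and let $S_n$ be the set of data sets in $E_n$ for which $\err_n\leq e_n$. Then $P_0(S_n)\geq0.7$. On $S_n$, the posterior odds against $T_n=k$ are at most $2e_n$. Integrating against the marginal density of the data gives
\begin{equation}\label{equation:odds}
\Pr(T_n\neq k,\ S_n)\leq2e_n\Pr(T_n=k,\ E_n).
\end{equation}

We first bound the right side. By Equations \ref{equation:test} and \ref{equation:largeR} and Lemma \ref{lemma:local}(b), at a cost of $O(e^{-cn})$ we may assume that $R\leq r_0$ and that the $k$ largest atoms form an anchor. At the same cost, we may assume that every atom of the anchor is used. Then $T_n=k$ requires all $n$ items to come from the anchor. This has conditional probability $(1-r)^n$, and given that it occurs, the data are i.i.d.\ from $f_{u,\theta}$. Equation \ref{equation:test}, Lemma \ref{lemma:local}(a) with $r=0$, Lemma \ref{lemma:local}(c) and Equation \ref{equation:subexp} now give
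$$\Pr(T_n=k,\ E_n)\leq Cn^{-D/2}L(n).$$

For the left side, fix $s$ so that the bound in Equation \ref{equation:tv} is at most $0.1$. Consider the event that a tuple has $r\leq r_0$ and $(u,\theta)\in\Gamma_n(s)$, and that the number $N$ of items from outside the tuple satisfies $1\leq N\leq n^b$. Given $(u,r,q,\theta)$ and $N$, the data have the form in Lemma \ref{lemma:insert}, with $g=f_{u,\theta}$. So they lie in $S_n$ with probability at least $0.6-o(1)$. Also, all $k$ atoms of the tuple are used with probability $1-o(1)$, and then $T_n>k$. By regularity and Lemma \ref{lemma:local}(c),
$$\Pr(T_n\neq k,\ S_n)\geq c\,n^{-D/2}\int_{[0,r_0]}\Pr\big(1\leq\Bin(n,r)\leq n^b\big)\,\Lambda(dr).$$
Substituting both bounds into Equation \ref{equation:odds} yields
\begin{equation}\label{equation:key}
\int_{[0,r_0]}\Pr\big(1\leq\Bin(n,r)\leq n^b\big)\,\Lambda(dr)\leq Ce_nL(n).
\end{equation}

Keeping only the event $\Bin(n,r)=1$ gives $n(L(n-1)-L(n))\leq Ce_nL(n)$. Thus $L(n-1)/L(n)=1+o(1/n)$, and so $L(n)=n^{-o(1)}$. Since $L(n)\leq F(x_n)+e^{-(\log n)^2}$, it follows that $L(n)\leq2F(x_n)$.

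For $x_n<r\leq n^{b-1}/2$, the integrand in Equation \ref{equation:key} is at least $1/3$, by Markov's inequality and the bound $(1-r)^n\leq e^{-(\log n)^2}$. Therefore
$$F(n^{b-1}/2)\leq(1+Ce_n)F(x_n).$$
Apply this with $n'$ in place of $n$. Since $(1-b)(1+b/2)<1$, we have $(n')^{b-1}/2\geq x_n$ for large $n$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:rates}(b)]
Lemma \ref{lemma:step} applies with $e_n=C(\log\log n)^{-1-\eta}$. Start from a large $n_0$, and set $n_{i+1}=n_i'$. Then $\log\log n_i\geq ci$, so $\sum_ie_{n_i}<\infty$. By right-continuity,
$$F(0)=\lim_{i\to\infty}F(x_{n_i})\geq F(x_{n_0})\prod_{i\geq1}(1+Ce_{n_i})^{-1}>0.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main} and Corollary \ref{corollary:sizes}]
(a)$\Rightarrow$(c). Consistency provides a sequence $e_n\to0$ as in Lemma \ref{lemma:step}. Given a small $\eps$, let $n_0$ be the largest integer with $x_{n_0}\geq\eps$, and set $n_{i+1}=n_i'$. After a number of steps depending only on $b$, we have $n_i\geq n_0^3$, and hence $x_{n_i}\leq\eps^2$. Thus $F(\eps)\leq(1+o(1))F(\eps^2)$.

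(c)$\Rightarrow$(a). By iteration and monotonicity, (c) implies that
\begin{equation}\label{equation:slow}
F(\eps^y)/F(\eps)\to1\ \text{ for all }y>0,\qquad F(\eps)\geq(\log(1/\eps))^{-o(1)}.
\end{equation}
For the second statement, note that for each $\eta>0$ we have $F(\eps^2)\geq2^{-\eta}F(\eps)$ for all small $\eps$. The bound in Theorem \ref{theorem:rates}(a) therefore tends to zero.

(b)$\Leftrightarrow$(c). Outside an event of probability $O(e^{-cn})$, $A_n$ implies that $R\leq r_0$, that the first $n$ items all come from the $k$ largest atoms, and that $\pi_k\geq1/(4k)$. The first of these is Equation \ref{equation:largeR}. The other two follow from binomial tail bounds, since $r_0<1/(4k)$ and every cluster has at least $n/(2k)$ members. Conversely, if $\min_ju_j\geq3/(4k)$ and the first $n$ items all come from the tuple, then $A_n$ has conditional probability at least $1/2$.

Given $\pi$, the probability that the first $n$ items come from the $k$ largest atoms, but the first $n^2$ do not all do so, is $(1-R)^n-(1-R)^{n^2}$. Regularity, Lemma \ref{lemma:local}(c) and Equation \ref{equation:subexp} thus give $\Pr(A_n)\asymp L(n)$ and
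$$c\big(L(n)-L(n^2)\big)\leq\Pr(A_n,\ T_{n^2}>k)\leq C\big(L(n)-L(n^2)\big)+Ce^{-cn}.$$
So (b) is equivalent to $L(n^2)/L(n)\to1$. For large $x$,
$$(1-1/x)\,F(x^{-2})\leq L(x)\leq F(x^{-1/2})+e^{-\sqrt x}.$$
If (c) holds, these inequalities and Equation \ref{equation:slow} give $L(x)\sim F(1/x)$, and (b) follows. If (b) holds, then iteration and monotonicity give $L(x^y)\sim L(x)$ for all $y>0$, and $L(x)=x^{-o(1)}$. The same inequalities then give $F(1/x)\sim L(x)$, and (c) follows.

Finally, the corollary follows from $\Pr(A_n)\geq cF(1/n)$ and Equation \ref{equation:slow}.
\end{proof}

\subsection{Particular families and priors}

\begin{proof}[Proof of Proposition \ref{proposition:examples}]
Both families are exponential families. The natural parameter $\lambda(\theta)$ is an analytic injection with invertible derivative, and it stays in a compact subset of the open natural parameter space. This gives (A1), and bounded Fisher information gives the Hellinger bound. For small $a$, the points $(1+a)\lambda(\theta)-a\lambda(\theta')$ also stay in a compact subset of that space, which gives the rest of (A2).

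For the linear independence in (A3), use the standard fact that a sum of polynomial multiples of distinct exponentials vanishes only if each polynomial does. Here the exponentials are $\theta^x$ in the Poisson case, and exponentials of quadratic polynomials without constant term in the normal case.

Lastly, let $S(x)$ be the sufficient statistic, which is unbounded in both families. Since $\theta_j^0$ is an interior point and $H$ has a positive density, $m(x)/f_{\theta_j^0}(x)\geq ce^{c|S(x)|}$ for each $j$. So $m/f_0$ is essentially unbounded, and $f_0\geq\rho m$ is impossible for $\rho>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:regular}]
Define $M_n$ in the same way as $M$, but using the ranked relative block sizes of $\C_n$. These converge coordinatewise to $\pi$, almost surely (Kingman, 1978). Let $g(u,r,q)\geq0$ be continuous, with the product topology for $q$, and suppose it vanishes unless $\min_ju_j\geq\delta/2$ and $r\leq1-\delta/2$. The sum of $g$ over tuples is a bounded continuous function of the ranked weights. Hence $\int g\,dM_n\to\int g\,dM$.

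The mass of $M_n$ at the point corresponding to $(s,b)$ is $p(s,b)/\prod_js_j!$, times a factor depending only on $n$ and $b$. Fix a continuous probability density $\chi$ with compact support in the interior of $\Delta$, and set $M_*(dr,dq)=\int\chi(u)\,M(du,dr,dq)$. By hypothesis, the mass at $(s,b)$ is within a constant factor of the $\chi$-weighted average of the masses at $(s',b)$, where $s'$ has the same sum as $s$. Sum against $g$ and let $n\to\infty$. The Riemann sums in $u$ converge uniformly, and we obtain
$$\int g\,dM\asymp\iint g\,du\,dM_*,$$
with constants not depending on $g$. So we may take $M_\delta$ to be the restriction of $M_*$ to $\{r\leq1-\delta\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:gibbs}]
Let $\omega(s)=(1-\sigma)^{(s-1)}/s!$, so that
$$s\,\omega(s)=\prod_{i=1}^{s-1}(1-\sigma/i).$$
Then $\omega(s)\asymp\omega(n)$ for $\delta n\leq s\leq n$ and large $n$, uniformly over $\sigma<1$ bounded below. The hypothesis of Proposition \ref{proposition:regular} follows, and it is preserved under mixing because the constant is uniform.

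Next, consider Definition \ref{definition:regular}(i). It holds for an MFM that charges some finite $K\geq k$. It also holds for each nontrivial Dirichlet process and each conditioned stable Poisson--Kingman partition, since their first $k$ size-biased weights have a positive density on $\{v\in(0,1)^k:\sum_jv_j<1\}$ (Perman, Pitman and Yor, 1992). So if (i) fails for one of the priors in the theorem, then $\Pr(T_n=k)=0$ for $n>k$, and the prior is inconsistent. We may therefore assume regularity.

Suppose $\sigma\geq0$. Given $T_n=k$, the cluster sizes in random order have probability proportional to $\prod_j\omega(s_j)$. The total weight of the size vectors in $A_n$ is at most $Cn^{k-1}\omega(n)^k$. Now consider instead the vectors with $s_1\leq n/(4k)$ and all other entries at least $n/(4k)$. Since $s\,\omega(s)$ is nonincreasing, $\omega(s_1)\geq n\omega(n)/s_1$. So these vectors have total weight at least
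$$c\,n^{k-2}\omega(n)^{k-1}\sum_{s_1\leq n/(4k)}\frac{n\,\omega(n)}{s_1}\geq c\,n^{k-1}\omega(n)^k\log n.$$
Thus $\Pr(A_n\mid T_n=k)\leq C/\log n$, uniformly in $\sigma\in[0,1)$. The same bound then holds for mixtures, and Corollary \ref{corollary:sizes} proves (b).

Suppose $\sigma=-\gamma<0$. Given a finite $K>k$, the mass outside any $k$ specified components is $\mathrm{Beta}((K-k)\gamma,k\gamma)$. By a union bound, for $\eps\leq1/2$,
$$F(\eps)-F(0)\leq C\sum_{K>k}K^{k+k\gamma}\eps^{(K-k)\gamma}\leq C\eps^\gamma.$$
Moreover, $F(0)>0$ exactly when $p_K(k)>0$. In that case, Theorem \ref{theorem:rates}(a) gives $\err_n=O_P(n^{-c})$. Otherwise $F(\eps)\leq C\eps^\gamma$, which is incompatible with Equation \ref{equation:slow}, so the prior is inconsistent. Together with (b), this proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:infinite}]
Under $\mathrm{PD}(1)$, the $j$ largest weights have joint density
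$$(\pi_1\cdots\pi_j)^{-1}\varrho(R_j/\pi_j)\quad\text{on }\{\pi_1>\cdots>\pi_j>0,\ R_j>0\},$$
where $\varrho\leq1$ is Dickman's function, equal to $1$ on $[0,1]$ (Arratia, Barbour and Tavar\'e, 2003). It follows that, given $\pi_1,\dotsc,\pi_k$ with $R_k<\pi_k$, the remaining weights divided by $R_k$ are again $\mathrm{PD}(1)$. It also follows that the $j$th term of $W$ has expectation at most $\Phi(1)/(j-1)!$. So $0<Z:=\E W<\infty$.

We check Definition \ref{definition:regular}(ii). Change $k$ of the weights, keeping their sum fixed and keeping each of them at least $\delta^2$. Each product $\pi_1\cdots\pi_j$ is the maximum over all products of $j$ weights, so it changes by a factor of at most $\delta^{-2k}$. If at most $j$ weights are at least $\delta^2$, then $R_j$ does not change. Otherwise, $R_j\geq\delta^2$ both before and after, and $\varphi$ is bounded above and below on $[\delta^2,1]$. Hence $W$ changes by a bounded factor. Since $\mathrm{PD}(1)$ satisfies (ii), so does the reweighted prior.

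Now we find the density of $\Lambda$ at small $r$, working on the event $\pi_k>1/(2k)$ with $R_k=r$.
\begin{itemize}
\item The term $j=k$ of $W$ contributes a density $\asymp\varphi(r)$.
\item The terms $j<k$ are bounded, since $R_j>1/(2k)$.
\item For $j>k$, write $\pi_{k+i}=r\pi_i'$ with $\pi'\sim\mathrm{PD}(1)$. Since $r\varphi(r)$ is increasing, $\varphi(rR')\leq\varphi(R')/r$. So the sum of these terms is at most $W(\pi')$, which has conditional expectation $Z$.
\end{itemize}
Since $\varphi(r)\to\infty$ as $r\to0$, the density of $\Lambda$ near $0$ is $\asymp\varphi(r)$. Therefore $F(\eps)\asymp\Phi(\eps)>0$, and the prior is regular at $k$. Furthermore,
$$F(n^{-\beta})-F(n^{-2})\leq C\big(\Phi(n^{-\beta})-\Phi(n^{-2})\big)=O\big((\log\log n)^{-2}\big).$$
Theorem \ref{theorem:rates}(a) now gives $\err_n=O_P(1/\log\log n)$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
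\setlength{\parskip}{3pt}

Alamichel, L., Bystrova, D., Arbel, J. and Kon Kam King, G. (2024). Bayesian mixture models (in)consistency for the number of clusters. \emph{Scand. J. Statist.} 51. arXiv:2210.14201.

Arratia, R., Barbour, A. D. and Tavar\'e, S. (2003). \emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}. European Mathematical Society.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. \emph{Biometrika} 110, 551--558.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{Proc. ICML}. arXiv:2007.04470.

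Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.

Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. \emph{J. Math. Sci.} 138, 5674--5685.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli} 27, 2159--2188.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.

Kingman, J. F. C. (1978). The representation of partition structures. \emph{J. London Math. Soc.} 18, 374--380.

Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. \emph{Ann. Probab.} 1, 705--711.

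McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. \emph{Dependence Modeling} 11. arXiv:2205.03384.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman--Yor process mixtures for the number of components. \emph{J. Mach. Learn. Res.} 15, 3333--3370.

Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. \emph{J. Amer. Statist. Assoc.} 113, 340--356. arXiv:1502.06241.

Nobile, A. (1994). \emph{Bayesian Analysis of Finite Mixture Distributions}. PhD thesis, Carnegie Mellon University.

Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. \emph{Bernoulli} 29, 1195--1218.

Perman, M., Pitman, J. and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. \emph{Probab. Theory Related Fields} 92, 21--39.

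Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B} 73, 689--710.

Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

Stein, E. M. (1993). \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.

Zeng, C., Miller, J. W. and Duan, L. L. (2023). Consistent model-based clustering using the quasi-Bernoulli stick-breaking process. \emph{J. Mach. Learn. Res.} 24.

\endgroup

\end{document}
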